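# On the convergence of tolerance adaptation in approximate Bayesian computation Markov chain Monte Carlo under a sharp moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vihola and Franks proposed to tune the tolerance of approximate Bayesian computation Markov chain Monte Carlo through the acceptance rate. Their convergence theorem assumes that the tolerance is stable and that the proposal density is bounded away from zero. We give a theorem which assumes neither, does not need geometric ergodicity, and allows step sizes of order $k^{-r}$ for every $r\in(0,1]$. Its main condition is that a regeneration time scale has a pseudo-posterior moment of order $p>1/r-1/2$. Unless the sampler escapes to infinity, the adaptation then converges, and post-corrected estimators are consistent even if the adaptation is never stopped. We rule out escape in the original setting and for a class of random walk samplers on $\mathbb R^d$. A counterexample shows that the threshold $1/r-1/2$ cannot be lowered.

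## 1. Introduction

Approximate Bayesian computation replaces a likelihood that cannot be evaluated by the probability that simulated data fall near the observed data $y^*$. Given a prior density $\mathrm{pr}$, a model simulation $Y_\theta$, a dissimilarity $d$ and a tolerance $\delta>0$, it works with the pseudo-posterior
$$
\pi_\delta(\theta)=\mathrm{pr}(\theta)L_\delta(\theta)/c_\delta,\qquad L_\delta(\theta)=\mathbb P\big(d(Y_\theta,y^*)\le\delta\big),
$$
where $c_\delta$ is the normalising constant. The Markov chain of Marjoram et al. (2003) targets $\pi_\delta$, but it seldom moves when $\delta$ is small. Vihola and Franks (2020) therefore proposed to steer $\delta$ towards a prescribed acceptance rate $\alpha^*$, and to reach finer tolerances by reweighting the output.

Their Theorem 10 (we use arXiv numbering) states that the stationary acceptance rate converges to $\alpha^*$ for step sizes of order $k^{-r}$, $1/2<r\le1$. It assumes that the tolerances remain in a compact subset of $(0,\infty)$, which is a property of the output. It also assumes that the proposal density is bounded away from zero, which forces the parameter space to have finite volume. Their Theorem 14 replaces the latter condition by simultaneous geometric ergodicity. This fails for random walk proposals whenever $\pi_\delta$ has unbounded support and $L_\delta$ vanishes at infinity (Lee and Łatuszyński, 2014, Theorem 2). Thus neither theorem covers the Gaussian example of that paper.

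General results on Markovian stochastic approximation obtain stability from projections (Andrieu et al., 2005; Andrieu and Vihola, 2014), or recurrence from joint drift conditions (Andrieu et al., 2015). The closest result we know for subgeometric kernels is that of Atchadé and Fort (2012), with which we compare in Section 2.

We make three contributions. We prove convergence of the unmodified algorithm under a moment condition, on the event that it does not escape to infinity (Theorem 3). We give conditions that exclude escape (Theorem 4). We show that the moment threshold is sharp (Theorem 6).

The new step in the proof is the construction of an almost invariant measure for the pair formed by the parameter and the log-tolerance. We combine it with an entropy argument, of the kind used for random walks by Benjamini et al. (2015), to show that the log-tolerance cannot concentrate too strongly. We also borrow regeneration (Nummelin, 1984; Mykland et al., 1995), coupling with a non-adaptive chain (Roberts and Rosenthal, 2007), lock-in probabilities (Borkar, 2002), and martingale estimates in the style of Benaïm (1999) and Vihola (2011).

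## 2. Tolerance adaptation

Let $\mathsf T\subset\mathbb R^d$ be the set on which the probability density $\mathrm{pr}$ is positive, and let $Q_\theta$ be the law of $d(Y_\theta,y^*)$. Proposals outside $\mathsf T$ are assigned infinite distance. For a proposal density $q$, put
$$
\rho(\theta,\theta')=\min\Big\{1,\frac{\mathrm{pr}(\theta')q(\theta',\theta)}{\mathrm{pr}(\theta)q(\theta,\theta')}\Big\},\qquad K(\theta,\theta')=q(\theta,\theta')\rho(\theta,\theta').
$$

**Algorithm 1.** Fix $\alpha^*\in(0,1)$, and start from any $\Theta_0\in\mathsf T$, $T_0\ge0$ and $\delta_0>0$. At step $k\ge1$:

1. Simulate $\tilde\Theta_k\sim q(\Theta_{k-1},\cdot)$ and $\tilde T_k\sim Q_{\tilde\Theta_k}$.
2. Move to $(\Theta_k,T_k)=(\tilde\Theta_k,\tilde T_k)$ with probability $A_k=\rho(\Theta_{k-1},\tilde\Theta_k)1(\tilde T_k\le\delta_{k-1})$, and otherwise keep the previous state.
3. Set $\log\delta_k=\log\delta_{k-1}+\gamma_k(\alpha^*-A_k)$.

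This is Algorithm 8 of Vihola and Franks (2020), in the form analysed in their Supplement B. For fixed $\delta$, let $P_\delta$ be the transition kernel of the parameter, and define
$$
a_\delta(\theta)=\int K(\theta,\theta')L_\delta(\theta')\,\mathrm d\theta',\qquad \bar a(\delta)=\pi_\delta(a_\delta).
$$
As $\delta\to\infty$, the stationary acceptance rate $\bar a(\delta)$ tends to $\bar a(\infty)$, the acceptance rate of the Metropolis–Hastings chain targeting the prior. This limit does not depend on the simulator.

**Assumption 2.** The following hold, for some $p>0$:

(i) $\gamma_k=\gamma_1k^{-r}$, where $\gamma_1>0$ and $r\in(0,1]$.

(ii) The laws $Q_\theta$, $\theta\in\mathsf T$, have densities bounded by a constant $\Lambda$.

(iii) There are $\delta_->0$ with $\sup_\theta a_{\delta_-}(\theta)<\alpha^*$, a set $D\subset\mathsf T$ with $\int_D\mathrm{pr}\,L_{\delta_-}>0$, and a function $s:\mathsf T\to[0,1]$, positive on $D$, such that
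$$K(\theta,\theta')\ge s(\theta)\,\mathrm{pr}(\theta')\qquad(\theta\in\mathsf T,\ \theta'\in D).$$

(iv) For each $\delta_+\in(\delta_-,\infty)$ there are $w:\mathsf T\to(0,1]$, a bounded function $V$ and a constant $b$ such that
$$P_\delta V-V\le bs-w\quad(\delta_-\le\delta\le\delta_+),\qquad \pi_{\delta_+}(w^{-p})<\infty.$$

Under (ii), a tolerance with $c_{\delta_-}>0$ and $\sup a_{\delta_-}<\alpha^*$ always exists: take $\delta_-=\sup\{\delta\ge0:c_\delta=0\}+\alpha^*/(2\Lambda)$.

One may read $1/w(\theta)$ as the time needed to regenerate from $\theta$. There are two simple ways to verify (iv). The first takes $V=0$ and $w=s$, and needs no drift condition. For instance, if $\int\mathrm{pr}\,s^{-p}<\infty$, then (iv) holds whatever the tails of the likelihood are. The second starts from a function $W\ge1$ satisfying Foster's condition
$$
P_\delta W\le W-1+bs\quad(\delta_-\le\delta\le\delta_+),\qquad \pi_{\delta_+}(W^{p'})<\infty\ \text{ for some }p'>p.\tag{1}
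$$
Concavity of $x\mapsto-x^{-\varepsilon}$ then gives (iv) with $V=-W^{-\varepsilon}$ and $w=\varepsilon W^{-1-\varepsilon}$, for small $\varepsilon>0$ (cf. Jarner and Roberts, 2002).

The event that the sampler does not escape is
$$
\mathcal R=\Big\{\sum_k s(\Theta_k)1(\delta_k\le M)=\infty\ \text{ for some }M<\infty\Big\}.
$$
If $s$ is bounded away from zero on bounded sets, $\mathcal R$ can fail only when $|\Theta_k|+\delta_k\to\infty$.

**Theorem 3.** *Let Assumption 2 hold with $p>1/r-1/2$. If $p\le1/r$, suppose also that the distances are unbounded, that is, $L_\delta(\theta)<1$ for all $\theta$ and all $\delta<\infty$. Then almost surely $\delta_k\ge\delta_-$ for all large $k$, and the following hold almost surely on $\mathcal R$.*

*(i) If $\alpha^*<\bar a(\infty)$, then $(\delta_k)$ is bounded.*

*(ii) If $(\delta_k)$ is bounded, then $\bar a(\delta_k)\to\alpha^*$. If in addition $\{\delta:\bar a(\delta)=\alpha^*\}$ contains no interval, then $\delta_k$ converges.*

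*(iii) Fix a bounded measurable $f$ and $\epsilon$ with $c_\epsilon>0$. If $(\delta_k)$ is bounded and eventually at least $\epsilon$, then*
$$
\frac{\sum_{k\le n}f(\Theta_k)1(T_k\le\epsilon)}{\sum_{k\le n}1(T_k\le\epsilon)}\longrightarrow\pi_\epsilon(f).
$$

The proof is in Appendix A. For bounded functions, part (iii) extends the consistency result of Vihola and Franks (2020, Theorem 4) to the adaptive run itself.

Atchadé and Fort (2012, Proposition 2.8 in the arXiv version) treat kernels with a common invariant law, using reprojections and a polynomial drift $PW\le W-cW^{1-\alpha}+b$. Such a drift towards a small set corresponds to moment order $p=1/\alpha-1$. For bounded updates and step sizes $k^{-r}$, their conditions require $p>1/r$ and $r>2^{-1/2}$. This excludes the value $r=2/3$ used by Vihola and Franks, for which Theorem 3 needs only $p>1$.

## 3. Stability

The next result, proved in Appendix B, makes Theorem 3 unconditional in two situations.

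**Theorem 4.** *Let Assumption 2(i)–(iii) hold with $s>0$ on $\mathsf T$, and let $\alpha^*<\bar a(\infty)$. Then $\mathbb P(\mathcal R)=1$ in each of the following cases.*

*(a) $\inf s>0$.*

*(b) $\mathsf T=\mathbb R^d$, the prior is bounded, $q$ is symmetric, and $s$ is bounded away from zero on bounded sets. Moreover, for every $M$,*
$$
\lim_{|\theta|\to\infty}\int q(\theta,\theta')1\big(|\log\mathrm{pr}(\theta')-\log\mathrm{pr}(\theta)|\le M\big)\mathrm d\theta'=0,\tag{2}
$$
*and for some $c>0$ and $\zeta\in(0,1)$,*
$$
a_\delta(\theta)\ge c\,L_\delta(\theta)^\zeta\qquad(\theta\in\mathbb R^d,\ \delta\ge\delta_-).\tag{3}
$$

**Corollary 5.** *Let Assumption 2(i)–(ii) hold, let $q(\theta,\theta')\ge c\,\mathrm{pr}(\theta')$ on $\mathsf T^2$ for some $c\in(0,1]$, and let $\alpha^*<\bar a(\infty)$. Then almost surely $(\delta_k)$ is bounded away from zero and infinity, and the conclusions of Theorem 3(ii)–(iii) hold.*

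Indeed, $K(\theta,\theta')\ge c\,\mathrm{pr}(\theta')$, so we may take $D=\mathsf T$, $w=s=c$ and any $p$.

The condition on $q$ holds in the setting of Vihola and Franks (2020, Theorem 10), where $q$ is bounded below and the prior is bounded. Their theorem is therefore a special case of Theorem 3(ii), and Corollary 5 replaces its stability assumption by $\alpha^*<\bar a(\infty)$. Some restriction on $\alpha^*$ is needed: in this setting, Theorem 3(ii) shows that $(\delta_k)$ is unbounded if $\bar a$ never equals $\alpha^*$. On any domain, the condition on $q$ can be arranged by mixing the proposal with the prior.

## 4. Sharpness of the moment condition

**Theorem 6.** *Let $r\in(0,1]$, $\gamma_1>0$, $\alpha^*=0.1$ and $0<p<1/r-1/2$. There is a model with unbounded distances which satisfies Assumption 2 and $\alpha^*<\bar a(\infty)$, and a starting value, such that almost surely $\mathcal R$ occurs and $(\delta_k)$ is bounded, but $\liminf_k\bar a(\delta_k)<\alpha^*$.*

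The proof is in Appendix C. Informally, the adaptation can lock the chain in. The log-tolerance fluctuates by about $\gamma_k^{1/2}$, which is enough to open and close a passage into a region of high acceptance rate. Once the chain is inside, the tolerance falls and the passage closes. The moment condition lets a region with escape time $1/\gamma_k$ have mass $\gamma_k^p$. Such a region is entered at rate $\gamma_k^{p+1/2}$, and these rates are summable exactly when $p>1/r-1/2$.

## 5. Examples

### 5.1. One-dimensional Gaussian model

Let the prior be $N(0,\sigma_0^2)$, let $Y_\theta\sim N(\theta,1)$, and let the distance be $|Y_\theta|$. With $\sigma_0=30$, this is the first model of Vihola and Franks (2020). We use a fixed proposal $N(\theta,\sigma^2)$. No $P_\delta$ is geometrically ergodic.

**Corollary 7.** *Suppose that $\alpha^*<\bar a(\infty)$ and $(\sigma^2+3/2)^{-1}<r\le1$, which allows $r=2/3$ for every $\sigma>0$. From any starting value, $\delta_k$ converges almost surely to a solution of $\bar a(\delta)=\alpha^*$.*

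*Proof.* Take $D=[-1,1]$ and $s(\theta)=\min\{1,\inf_{\theta'\in D}K(\theta,\theta')/\mathrm{pr}(\theta')\}$, which is continuous and positive. Condition (2) holds because $q$ is bounded and the set in question has vanishing length.

By symmetry, let $\theta\ge0$. For $\delta\ge\delta_-$, put $x=(\theta-\delta)_+$ and $v=\sigma^2/(1+\sigma^2)$. For $\theta'\in[\theta-vx-1,\theta-vx]$ we have $-1\le\theta'\le\theta$, so $\rho(\theta,\theta')$ is bounded below. Such a $\theta'$ is within $(1-v)x+1$ of $[-\delta,\delta]$. Since $v^2/\sigma^2+(1-v)^2=1/(1+\sigma^2)$, integration over these proposals gives, for each $\zeta\in(1/(1+\sigma^2),1)$,
$$
a_\delta(\theta)\ge ce^{-\zeta x^2/2}\ge cL_\delta(\theta)^\zeta,
$$
with $c>0$ independent of $\theta$ and $\delta$. Thus Theorem 4(b) applies.

Let $W(\theta)=e^{\zeta'\theta^2/2}$ with $\zeta<\zeta'<1$. For $\delta\in[\delta_-,\delta_+]$,
$$P_\delta W(\theta)-W(\theta)\le\sup(L_{\delta_+}W)-ce^{(\zeta'-\zeta)\theta^2/2},$$
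and the supremum is finite. Also $\pi_{\delta_+}(W^{p'})<\infty$ when $p'\zeta'<1$. Hence (1) can be met for every $p<1+\sigma^2$, and Theorem 3 applies.

Finally, $L_\delta(\theta)$ is entire in $\delta$ and bounded on horizontal strips, uniformly in $\theta$. So $\bar a$ is analytic on $(0,\infty)$. As $\bar a(0+)=0$, the solutions of $\bar a=\alpha^*$ are isolated. ∎

### 5.2. A non-monotone acceptance rate

Lemma 16 of Vihola and Franks (2020) asserts that $\bar a$ is non-decreasing. This is false in general, and our proofs do not use it. Here and in Appendix C we describe models on a discrete space; replacing each point by a unit interval gives a model on $\mathbb R$.

Let the prior be uniform on $\{1,2\}$. Let $q(1,1)=0.8$ and $q(1,2)=q(2,1)=q(2,2)=0.1$, with the remaining mass outside $\mathsf T$. Let $Q_1$ and $Q_2$ be uniform on $[0,1]$ and $[1,2]$. Then $\bar a(1)=0.8$ and $\bar a(2)=0.55$.

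## 6. Discussion

The results justify tolerance adaptation for polynomially ergodic samplers, and they quantify how slowly the step sizes may decay. The condition $\alpha^*<\bar a(\infty)$ can be checked without running the simulator.

We have not settled the critical case $p=1/r-1/2$, and Theorem 4 gives only sufficient conditions for $\mathbb P(\mathcal R)=1$. Like the original theorem, ours concerns the simple cut-off, continuous distances and a fixed proposal. Simultaneous covariance adaptation is not covered.

## Appendix A. Analysis of the adaptive chain

Write $\beta_k=\log\delta_k$, and let $\mathcal F_k$ be the history up to step $k$. The letters $c,C$ denote positive constants whose values may vary. We use the conditional Borel–Cantelli lemma, the Azuma–Hoeffding inequality and the martingale strong law. The last states that martingale differences $d_k$ satisfy $n^{-1}\sum_{k\le n}d_k\to0$ almost surely on $\{\sum_kk^{-2}\mathbb E[d_k^2\mid\mathcal F_{k-1}]<\infty\}$ (Hall and Heyde, 1980, Chapter 2).

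### A.1. A barrier lemma

Let $|d_i|\le1$ be martingale differences, and let $g_i$ be deterministic with $g_i^2\le v\gamma_i$ for $i>j$. The maximal inequality for the supermartingale $\exp(u\sum g_id_i-u^2\sum g_i^2/2)$, with $u=2\varepsilon/v$, gives
$$
\mathbb P\Big(\sum_{j<i\le k}g_id_i>x+\varepsilon\sum_{j<i\le k}\gamma_i\ \text{ for some }k\ \Big|\ \mathcal F_j\Big)\le e^{-2\varepsilon x/v}.\tag{4}
$$
Call a sequence $(e_k)$ *negligible* if, for each $\varepsilon>0$, all large $j$ and all $k>j$,
$$\Big|\sum_{j<i\le k}\gamma_ie_i\Big|\le\varepsilon\Big(1+\sum_{j<i\le k}\gamma_i\Big).$$

**Lemma 8.** *(i) If $(d_k)$ are bounded martingale differences and $0\le\kappa'<r/2$, then $(k^{\kappa'}d_k)$ is almost surely negligible.*

*(ii) Let $x_k-x_{k-1}=\gamma_k(H_k+e_k)\to0$, with $(e_k)$ negligible. Suppose that, for large $k$, $H_k\le-c$ whenever $x_{k-1}>y$. Then $\limsup x_k\le y$.*

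*Proof.* For (i), apply (4) to both signs with $v=j^{2\kappa'}\gamma_j$ and $x=\varepsilon$, and sum over $j$. For (ii), take $\varepsilon<c$. During a late stretch above $y$, the sequence increases by at most $\varepsilon-(c-\varepsilon)\sum\gamma_i$. Every such stretch therefore ends, and during it $x_k\le y+\varepsilon+o(1)$. ∎

Since $a_\delta(\theta)$ is non-decreasing and $\Lambda$-Lipschitz in $\delta$, there is $\delta'>\delta_-$ with $\sup a_{\delta'}<\alpha^*$. Lemma 8 applied to $-\beta_k$ gives $\liminf\delta_k\ge\delta'$. This proves the first assertion of Theorem 3, using only Assumption 2(i)–(iii).

### A.2. Regeneration and clipping

Shrink $D$ so that $s$ and $L_{\delta_-}$ are bounded away from zero on it. Let $c_D=\int_D\mathrm{pr}\,L_{\delta_-}$, and let $\nu$ be the normalised restriction of $\mathrm{pr}(\theta)\mathrm d\theta\,Q_\theta(\mathrm dt)$ to $D\times[0,\delta_-]$.

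Suppose that $\delta_{k-1}\ge\delta_-$ and that a proposal in $D\times[0,\delta_-]$ is accepted at step $k$. We then declare a *regeneration*, $R_k=1$, with probability $s(\Theta_{k-1})\mathrm{pr}(\Theta_k)/K(\Theta_{k-1},\Theta_k)$. In all other cases $R_k=0$. We include $R_k$ in $\mathcal F_k$. On $\{\delta_{k-1}\ge\delta_-\}$,
$$
\mathbb P\big(R_k=1,\ (\Theta_k,T_k)\in\cdot\mid\mathcal F_{k-1}\big)=c_D\,s(\Theta_{k-1})\,\nu(\cdot).\tag{5}
$$
Put $R_k'=R_k1(\Theta_{k-1}\in D)$.

Fix $\delta_+$. Until Section A.6 we study the *clipped* algorithm. It updates $\beta_k$ as before, but computes $A_k$ and $R_k$ with the tolerance $\delta(\beta_{k-1})$, where $\delta(\beta)$ is the point of $[\delta_-,\delta_+]$ nearest to $e^\beta$. The function $F_\beta(\theta)=L_{\delta(\beta)}(\theta)$ is non-decreasing and Lipschitz in $\beta\in\mathbb R$, uniformly in $\theta$.

Let $\mathbb P_t$ be the conditional law given $\mathcal F_{t-1}$ and $R_t=1$. All estimates under $\mathbb P_t$ are uniform in the conditioning. They therefore also apply at the first regeneration after any stopping time.

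Let $\tau$ be the first regeneration after time $j$. Optional stopping, Assumption 2(iv) and (5) bound the conditional mean of $\sum_{j<k\le\tau}w(\Theta_{k-1})$ by $2\|V\|_\infty+b/c_D$, from any state. Since $w\le1$, repeated use of Markov's inequality gives
$$
\mathbb P\Big(\sum_{j<k\le\tau}w(\Theta_{k-1})>x\ \Big|\ \mathcal F_j\Big)\le Ce^{-cx}.\tag{6}
$$
The same bound holds for any fixed tolerance in $[\delta_-,\delta_+]$.

### A.3. An almost invariant measure

In this and the next subsection, $h=\gamma_t$ and $m$ is an integer with $2\le m\le\min\{t,1/h\}$. Define
$$
G_z(\theta)=\int_0^\infty F_{z+3h+2hv}(\theta)e^{-v}\mathrm dv,\qquad\mu(\mathrm d\theta,\mathrm dz)=\mathrm{pr}(\theta)G_z(\theta)\,\mathrm d\theta\,\mathrm dz .
$$
Then $L_{\delta_-}\le G_z\le L_{\delta_+}$ and $F_{z+3h}\le G_z\le F_z+Ch$. Splitting the integral at $v=x/(2h)$ gives $G_z\ge(1-e^{-x/(2h)})F_{z+3h}+e^{-x/(2h)}G_{z+x}$. Hence, with $\Delta_z=G_z-F_{z+3h}$,
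$$
G_{z+x}\le G_z+(x/h)\Delta_z\qquad(0\le x\le h).\tag{7}
$$

For $t\le k_0\le t+m$, the *shadow* of $\beta$ started at $k_0$ is
$$Z_k=\beta_{k_0-1}+U+(\beta_k-\beta_{k_0}),\qquad k\ge k_0,$$
where $U$ is uniform on $[-h,h]$ and independent of the algorithm. Thus $|Z_k-\beta_k|\le2h$. Up to time $t+m$, every shadow lies in $I=\{z:|z-\beta_{t-1}|\le(m+3)h\}$. For $B\subset\mathsf T$,
$$
\mu(B\times I)\le Cmh\,\pi_{\delta_+}(B).\tag{8}
$$

**Lemma 9.** *Work under $\mathbb P_t$, possibly conditioned on an event in $\mathcal F_{k_0}$. For $k>k_0$, the conditional law of $(\Theta_k,Z_k)$ given $(\Theta_{k-1},Z_{k-1})$ has a version $M_k$ with $\mu M_k\le(1+Ch)\mu$. In particular, a bound on the $\mu$-density of $(\Theta_{k_0},Z_{k_0})$ persists, up to a constant factor, until time $t+m$.*

*Proof.* Let $\hat F_{\theta,z}(\theta')$ be the conditional mean of $F_{\beta_{k-1}}(\theta')$ given $(\Theta_{k-1},Z_{k-1})=(\theta,z)$. Choose a version with $F_{z-2h}\le\hat F_{\theta,z}\le F_{z+2h}$ everywhere. Write $\gamma=\gamma_k$, $\rho=\rho(\theta,\theta')$ and $\hat F=\hat F_{\theta,z}(\theta')$. From $(\theta,z)$, the kernel $M_k$ draws $\theta'\sim q(\theta,\cdot)$ and moves to

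- $(\theta,\,z+\gamma\alpha^*)$ with probability $1-\hat F$ (a *miss*);
- $(\theta,\,z+\gamma\alpha^*-\gamma\rho)$ with probability $(1-\rho)\hat F$;
- $(\theta',\,z+\gamma\alpha^*-\gamma\rho)$ with probability $\rho\hat F$.

Each branch translates $z$. Put $z_0=z-\gamma\alpha^*$, $z_1=z_0+\gamma\rho(\theta,\theta')$ and $z_2=z_0+\gamma\rho(\theta',\theta)$. By the symmetry of $\mathrm{pr}(\theta)K(\theta,\theta')$, the density of $\mu M_k$ with respect to $\mathrm{pr}(\theta)\mathrm d\theta\,\mathrm dz$ is
$$
\int q(\theta,\theta')\Big[G_{z_0}(\theta)\{1-\hat F_{\theta,z_0}(\theta')\}+(1-\rho)G_{z_1}(\theta)\hat F_{\theta,z_1}(\theta')+\rho\,\hat F_{\theta',z_2}(\theta)G_{z_2}(\theta')\Big]\mathrm d\theta'.
$$
Write $G=G_z(\theta)$ and $\Delta=\Delta_z(\theta)$. Monotonicity and (7) give
$$G_{z_0}(\theta)\le G,\qquad G_{z_1}(\theta)\le G+\rho\Delta,\qquad\hat F_{\theta',z_2}(\theta)\le F_{z+3h}(\theta)=G-\Delta .$$
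The three functions evaluated at $\theta'$ are within $Ch$ of $F_z(\theta')$. The bracket is therefore at most
$$
G\{1-F_z(\theta')+Ch\}+(G-\rho^2\Delta)\{F_z(\theta')+Ch\}\le(1+2Ch)G.
$$
The last claim follows by iteration, since $mh\le1$. ∎

### A.4. Anti-concentration and long excursions

Let $\chi=1/2$ if the distances are unbounded, and $\chi=1$ otherwise. In either case $p-\chi>1/r-1$. Fix $\eta\in(0,1/3)$ so small that
$$\kappa=p-\chi-(5+3p)\eta>1/r-1 .$$

**Lemma 10.** *Let $\omega_k=\sup_y\mathbb P_t(\Theta_{k-1}\in D,\ |\beta_{k-1}-y|\le h)$. Then $\sum_{t<k\le t+m}\omega_k\le Cm^\chi\log m$.*

*Proof.* The case $\chi=1$ is trivial, so suppose that the distances are unbounded. Start a shadow at $t$, and let $u_k$ be the $\mu$-density of $(\Theta_k,Z_k)$. By (5) and Lemma 9, $u_k\le C/h$. By (8) and Jensen's inequality, $\mathcal H_k=\int u_k\log u_k\,\mathrm d\mu$ therefore satisfies
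$$-\log(Cmh)\le\mathcal H_k\le\log(C/h).$$
Define
$$\mathcal E_k=\iint\mu(\mathrm dx)M_k(x,\mathrm dx')\big\{u_{k-1}(x)^{1/2}-u_k(x')^{1/2}\big\}^2 .$$
The inequality $a\log(a/b)\ge(\sqrt a-\sqrt b)^2+a-b$ and Lemma 9 give
$$
\mathcal H_{k-1}-\mathcal H_k=\iint\mu(\mathrm dx)M_k(x,\mathrm dx')\,u_{k-1}(x)\log\frac{u_{k-1}(x)}{u_k(x')}\ \ge\ \mathcal E_k-Ch .
$$
So $\sum_{t<k\le t+m}\mathcal E_k\le C\log m$. By the Cauchy–Schwarz inequality, it remains to show that $\omega_k\le C\mathcal E_k^{1/2}$.

Write $\gamma=\gamma_k$, $f_\theta(z)=u_{k-1}(\theta,z)^{1/2}$ and $g_\theta(z)=u_k(\theta,z+\gamma\alpha^*)^{1/2}$. Let $S_xf(z)=f(z-x)$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$. From $\theta\in D$, a miss has probability at least $s(\theta)\int_D\mathrm{pr}\,(1-L_{\delta_+})\ge c$. An accepted move to $\theta'\in D$ has density at least $c\,\mathrm{pr}(\theta')$. Also $G_z\ge c$ on $D$. Keeping only these two branches in $\mathcal E_k$, we get
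$$
\iint_{D^2}\mathrm{pr}(\theta)\mathrm{pr}(\theta')\big\{\|f_\theta-g_\theta\|^2+\|f_\theta-S_{\gamma\rho}g_{\theta'}\|^2\big\}\mathrm d\theta\,\mathrm d\theta'\le C\mathcal E_k,\tag{9}
$$
where $\rho=\rho(\theta,\theta')$.

Let $\rho'=\rho(\theta',\theta)$ and $x=\gamma(\rho+\rho')$. One of $\rho,\rho'$ equals one, so $x\ge\gamma$. Following the cycle from $\theta$ to $\theta'$ and back gives
$$
\|f_\theta-S_xf_\theta\|\le\|f_\theta-S_{\gamma\rho}g_{\theta'}\|+\|g_{\theta'}-f_{\theta'}\|+\|f_{\theta'}-S_{\gamma\rho'}g_\theta\|+\|g_\theta-f_\theta\|.
$$
For every $y$,
$$
\int_{y-\gamma}^yf_\theta^2\le\int_{-\infty}^y\{f_\theta^2-(S_xf_\theta)^2\}\le2\|f_\theta\|\,\|f_\theta-S_xf_\theta\|.
$$
Integrate against $\mathrm{pr}(\theta)\mathrm{pr}(\theta')$ over $D^2$. Use Cauchy–Schwarz, (9) and the bound $\int_D\mathrm{pr}(\theta)\|f_\theta\|^2\mathrm d\theta\le C$. This yields
$$\mathbb P_t(\Theta_{k-1}\in D,\ y-\gamma\le Z_{k-1}\le y)\le C\mathcal E_k^{1/2}.$$
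Since $\gamma\ge h/2$ and $|Z_{k-1}-\beta_{k-1}|\le2h$, the bound on $\omega_k$ follows. ∎

**Lemma 11.** *Fix $c_0>0$. Let $\ell$ be an integer with $\ell\ge c_0m^{1-2\eta}$, and put $N_j=\sum_{t<k\le j}R_k'$. Consider the event that some interval $(j,j+\ell]\subset(t,t+m]$ contains no regeneration, although $N_j\ge c_0m^{1-2\eta}$. Its $\mathbb P_t$-probability is at most $Cm^{-\kappa}$.*

*Proof.* Let $B=\{w<m^{-1+3\eta}\}$, so that $\pi_{\delta_+}(B)\le Cm^{-p(1-3\eta)}$. Start a new shadow at $k\in(t,t+m]$. By (5), the law of $(\Theta_k,Z_k)$ restricted to $\{R_k'=1\}$ has $\mu$-density at most $C\omega_k/h$. Lemma 9 and (8) give, for $k\le i\le t+m$,
$$\mathbb P_t(R_k'=1,\ \Theta_i\in B)\le Cm\,\omega_k\,\pi_{\delta_+}(B).$$
Summing over $k$ and $i$, and using Lemma 10, we obtain
$$
\mathbb E_t\sum_{t<i\le t+m}N_i1(\Theta_i\in B)\le Cm^{2+\chi-p(1-3\eta)}\log m.\tag{10}
$$

Suppose that $j$ is as in the statement. If at least half of $\Theta_j,\dots,\Theta_{j+\ell-1}$ lie outside $B$, their $w$-values sum to at least $cm^\eta$. By (6), this happens for some $j$ with probability at most $Cme^{-cm^\eta}$. Otherwise, the random sum in (10) is at least $cm^{2-4\eta}$. By Markov's inequality, this has probability at most $Cm^{\chi-p+(4+3p)\eta}\log m\le Cm^{-\kappa}$. ∎

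### A.5. Control of noise

Let $\xi_k$ be one of $A_k$, $R_k'$ and $\varphi(\Theta_k,T_k)$, where $\varphi$ is a fixed measurable function with values in $[0,1]$. Let $\bar\xi(\beta)$ be its stationary mean at the fixed tolerance $\delta(\beta)$, and put $\xi_k^\circ=\xi_k-\bar\xi(\beta_{k-1})$.

The stationary law of $(\Theta_k,T_k)$ at tolerance $\delta$ is $\tilde\pi_\delta=c_\delta^{-1}\mathrm{pr}(\theta)\mathrm d\theta\,Q_\theta(\mathrm dt)1(t\le\delta)$. Both this law and the law of one step are Lipschitz in $\delta\in[\delta_-,\delta_+]$ in total variation. Hence $\bar\xi$ is Lipschitz. For $\xi_k=R_k'$, it is also bounded away from zero.

Call an interval of $m$ steps *regular* if every $2\lfloor m^{1-2\eta}\rfloor$ consecutive steps in it include a regeneration. Write $\mathcal S(t,m)=m^{-1}\sum_{t<k\le t+m}\xi_k^\circ$.

**Lemma 12.** *Let $0<\lambda<r$. As $m\to\infty$, uniformly in $t\ge m^{1/\lambda}$:*

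*(a) $\mathbb E_t|\mathcal S(t,m)|\to0$;*

*(b) $\mathbb P_t\big((t,t+m]\text{ is regular}\big)\to1$;*

*(c) for each $\varepsilon>0$ and all large $m$,*
$$\mathbb P\big((t,t+m]\text{ is regular},\ |\mathcal S(t,m)|>\varepsilon\mid\mathcal F_t\big)\le e^{-c\varepsilon^2m^\eta}.$$

*Proof.* We first prove (a) for $\lambda<r/2$. Consider the stationary chain at a fixed tolerance $\delta$. By recurrence, $\sum_kw(\Theta_k)=\infty$, so by (6) the chain regenerates almost surely. Its state at the first regeneration is independent of its initial state. Invariant sets are therefore trivial, and the chain is ergodic.

Thus $d_m(\delta)=\mathbb E|m^{-1}\sum_{k\le m}(\xi_k-\bar\xi)|\to0$ for this chain. Each $d_m$ is continuous, and $md_m$ is subadditive in $m$. So $d_{2^i}$ decreases in $i$, and $d_m\le d_{2^i}+2^i/m$. By Dini's theorem, $d_m\to0$ uniformly on $[\delta_-,\delta_+]$. The same holds for the chain started from $\nu$, because $\nu\le\tilde\pi_\delta/c_D$.

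Now couple the adaptive chain with the chain at tolerance $\delta(\beta_{t-1})$. During $m$ steps, their tolerances and the values of $\bar\xi$ differ by at most $Cm\gamma_t$. The chains separate with probability at most $Cm^2\gamma_t$, which tends to zero if $\lambda<r/2$. This proves (a) for such $\lambda$.

Next let $\lambda<r$, and suppose that (a) holds with exponent $(1-\eta)\lambda$ for each choice of $\xi$. We prove (b) and (c) with exponent $\lambda$. Together they imply (a) with exponent $\lambda$, so finitely many repetitions prove the lemma. Put $\ell=\lfloor m^{1-2\eta}\rfloor$ and $m'=\lfloor m^{1-\eta}\rfloor$.

By the hypothesis for $R'_k$, we have $N_{t+\ell}\ge c\ell$ with probability tending to one. By Lemma 11, with probability tending to one, every $\ell$ consecutive steps in $(t+\ell,t+m]$ then include a regeneration. This gives (b).

For (c), let $\tau_1$ be the first regeneration after $t$, and let $\tau_{j+1}$ be the first after $\tau_j+m'$. Put $J=\lfloor m/m'\rfloor$ and $Y_j=|\mathcal S(\tau_j,m')|1(\tau_j<\infty)\in[0,1]$. At most $J$ of the blocks $(\tau_j,\tau_j+m']$ lie within $(t,t+m]$. If the interval is regular, these blocks leave at most $m'+2\ell(J+1)=o(m)$ steps uncovered. In that case
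$$|\mathcal S(t,m)|\le J^{-1}\sum_{j\le J}Y_j+o(1).$$
By the hypothesis, the conditional mean of $Y_j$ given the history up to the end of the previous block is at most $\varepsilon/4$ for large $m$. The Azuma–Hoeffding inequality gives (c). ∎

Since $r(1+\kappa)>1$, we can fix $\lambda<r$ with $\lambda(1+\kappa)>1$. Define $n_0=t$, $m_i=\lfloor n_i^\lambda\rfloor$, $n_{i+1}=n_i+m_i$ and $e_i=\mathcal S(n_i,m_i)$.

**Lemma 13.** *For each $\varepsilon>0$, $\mathbb P_t(\sup_i|e_i|\le\varepsilon\text{ and }e_i\to0)\to1$ as $t\to\infty$.*

*Proof.* Write $\mathcal W_i=(n_i,n_{i+1}]$. By Lemma 12(c) for $R_k'$, the probability that $\mathcal W_i$ is regular but $\sum_{k\in\mathcal W_i}R_k'<cm_i$ is at most $e^{-cm_i^\eta}$. Apply Lemma 11 at the first regeneration in $\mathcal W_i$, with $m=3m_i$. For large $t$, this gives
$$\mathbb P_t(\mathcal W_i\text{ is regular and }\mathcal W_{i+1}\text{ is not})\le Cm_i^{-\kappa}.$$
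Moreover, $\sum_im_i^{-\kappa}\le C\sum_{k>t}k^{-\lambda(1+\kappa)}\to0$. Together with Lemma 12(b), this shows that all the $\mathcal W_i$ are regular with probability tending to one. Lemma 12(c), a union bound and the Borel–Cantelli lemma finish the proof. ∎

### A.6. Proof of Theorem 3

Take $\xi_k=A_k$, and put $x_i=\beta_{n_i}$ and $g_i=m_i\gamma_{n_i}$. Then $g_i\to0$, $\sum g_i=\infty$, and $\beta$ varies by at most $g_i$ within $\mathcal W_i$. For the clipped algorithm,
$$
x_{i+1}-x_i=g_i\big\{\alpha^*-\bar a(\delta(x_i))-e_i+O(g_i+m_i/n_i)\big\}.\tag{11}
$$
The original and the clipped algorithm, started from the same regeneration, agree as long as the tolerance stays in $[\delta_-,\delta_+]$.

*(i)* Fix $M>\delta_-$. Choose $\delta_+>e^2M$ and $\varepsilon>0$ such that $\bar a\ge\alpha^*+2\varepsilon$ on $[\delta_+/e,\delta_+]$. Suppose that $t$ is large, $\delta_{t-1}\le M$, and the event of Lemma 13 occurs. Then (11) is negative whenever $x_i\ge\log\delta_+-1$, so $\beta_k$ never exceeds $\log\delta_+$.

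Apply this at the first regeneration after time $n$ at which $\delta_{t-1}\le M$, and let $n\to\infty$. For every $j$, the following event then has probability zero: there are infinitely many such regenerations, $\delta_k\ge\delta_-$ for all $k\ge j$, and $\sup\delta_k=\infty$. On $\mathcal R$, equation (5) and the conditional Borel–Cantelli lemma give infinitely many such regenerations for some integer $M$. This proves (i).

*(ii) and (iii).* We first show that both conclusions hold on any path which stays in $[\delta_-,\delta_+]$ and has $e_i\to0$ for the relevant choices of $\xi$.

Suppose that $x$ is a limit point of $(x_i)$ with $\bar a(e^x)<\alpha^*$. For large $i$, the increments (11) are at least $cg_i$ in a neighbourhood of $x$. The sequence therefore leaves this neighbourhood upwards. As its increments vanish, it cannot return close to $x$, which is a contradiction. The case $\bar a(e^x)>\alpha^*$ is symmetric. So $\bar a(\delta_k)\to\alpha^*$. The limit points of $(\delta_k)$ form an interval, which gives the rest of (ii).

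For (iii), we may assume $0\le f\le1$. For $\xi_k=f(\Theta_k)1(T_k\le\epsilon)$, the stationary mean at any $\delta\ge\epsilon$ is $\pi_\epsilon(f)c_\epsilon/c_\delta$. Since $e_i\to0$ and $m_i/n_i\to0$,
$$
\frac1n\sum_{k\le n}f(\Theta_k)1(T_k\le\epsilon)=\pi_\epsilon(f)\,\frac1n\sum_{k\le n}\frac{c_\epsilon}{c_{\max\{\delta_{k-1},\epsilon\}}}+o(1).
$$
The last average is at least $c_\epsilon$. Dividing by the same identity for $f=1$ gives the claim.

Finally, consider the event that $\mathcal R$ occurs, $\delta_k\in[\delta_-,\delta_+]$ for all $k\ge j$, and one of the conclusions fails. Apply Lemma 13 at the first regeneration after time $n>j$, and let $n\to\infty$. This shows that the event has probability zero. A countable union over $j$ and $\delta_+$ completes the proof. ∎

## Appendix B. Proof of Theorem 4

The *density* of a set of steps will mean its upper asymptotic density. Consider the event
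$$
\lim_{u\downarrow0}\ \operatorname{density}\{k:s(\Theta_{k-1})<u\}=0.\tag{12}
$$
It holds trivially in case (a). We show that it implies $\mathcal R$, and then verify it in case (b). Recall that $\delta_k\ge\delta_-$ eventually.

*Step 1: (12) implies $\mathcal R$.* Suppose that (12) holds and $\mathcal R$ fails. By (5), there are infinitely many regenerations, and the tolerance tends to infinity along them.

The chain targeting the prior is ergodic, because $s>0$. Given $\varepsilon>0$, its expected acceptance rate over $m$ steps from $\nu$ therefore exceeds $\bar a(\infty)-\varepsilon$ for all large $m$. Form successive blocks of $m$ steps following regenerations, as in the proof of Lemma 12. As the tolerance at the start of a block tends to infinity, the block agrees with the prior chain with probability tending to one. By the martingale strong law, the average of $A_k$ over the blocks has lower limit at least $\bar a(\infty)-\varepsilon$.

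At most $n/m+1$ regenerations occur outside the blocks by time $n$. By (5) and the strong law, the steps outside the blocks with $s(\Theta_{k-1})\ge u$ have density at most $1/(c_Dum)$. Choosing $\varepsilon$ and $u$ small and then $m$ large, we conclude from (12) that $\liminf n^{-1}\sum_{k\le n}A_k>\alpha^*$.

On the other hand, summation by parts gives, with the convention $1/\gamma_0=0$,
$$
\sum_{k\le n}(\alpha^*-A_k)=\sum_{k\le n}(1/\gamma_k-1/\gamma_{k-1})(\beta_n-\beta_{k-1}).
$$
This is non-negative at each of the infinitely many times when $\beta_n$ reaches a new maximum. We have a contradiction.

*Step 2: in case (b), moves from the tails are rare.* Let $J_k$ indicate acceptance at step $k$, and put $a_k=a_{\delta_{k-1}}(\Theta_{k-1})$. Call step $k$ *far* if $|\Theta_{k-1}|>R$.

Let $X_k=\log\mathrm{pr}(\Theta_{k-1})-\log\mathrm{pr}(\Theta_k)$. Since $q$ is symmetric, $\mathbb P(X_k>x\mid\mathcal F_{k-1})\le e^{-x}$ for $x>0$. Hence $\limsup n^{-1}\sum_{k\le n}X_k^+\le1$. The sums $\sum_{k\le n}X_k$ are bounded below, as the prior is bounded. So $\limsup n^{-1}\sum_{k\le n}|X_k|\le2$, and the accepted moves with $|X_k|>M$ have density at most $2/M$.

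By (2) and the strong law, the other accepted far steps have density tending to zero as $R\to\infty$. Since $M$ is arbitrary,
$$\varepsilon_R=\limsup_nn^{-1}\sum_{k\le n}J_k1(k\text{ far})\to0\qquad(R\to\infty).$$
By the strong law, $\varepsilon_R$ is unchanged if $J_k$ is replaced by $A_k$ or by $a_k$.

*Step 3: in case (b), far steps are rare.* A *stay* consists of the steps after an acceptance at time $j$, up to and including the next acceptance. Stays are finite, since $a_k\ge c_Ds(\Theta_{k-1})$ eventually. Fix $u>0$. Every far step is of one of the following three types.

*Type 1: $a_k\ge u$.* These far steps have density at most $\varepsilon_R/u$.

*Type 2: $a_k<u$ and $T_{k-1}\le\delta_{k-1}$.* We may discard the finitely many steps with $\delta_{k-1}<\delta_-$. The distance distributions are continuous, so the variables $L_{\tilde T_j}(\tilde\Theta_j)$ are independent and uniform on $(0,1)$. With $c$ as in (3), the variables $\Xi_j=c^{-1}L_{\tilde T_j}(\tilde\Theta_j)^{-\zeta}$ are therefore i.i.d. and integrable. They satisfy $\max_{j\le k}\Xi_j=O(k^{\zeta'})$ almost surely for any $\zeta'\in(\zeta,1)$.

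By (3), a step of type 2 in the stay after $j$ has $1/u<1/a_k\le\Xi_j$. Let $Y_k=J_k/a_k$ on steps of type 2, and $Y_k=0$ otherwise. The conditional mean of $Y_k$ is the indicator of type 2, and its conditional variance is $O(k^{\zeta'})$. Each stay contributes at most one non-zero $Y_k$. By the strong law, the steps of type 2 have density at most $\mathbb E[\Xi_11(\Xi_1>1/u)]$.

*Type 3: $T_{k-1}>\delta_{k-1}$.* Let $\Sigma_j$ be the sum of the $A_i$ over the stay after $j$. Since $(1-A)e^A\le1$, the process $e^{\sum A_i}$, set to zero at the next acceptance, is a supermartingale. So $\mathbb P(\Sigma_j>x+1\mid\mathcal F_j)\le e^{-x}$, and $\Sigma_j=O(\log j)$ almost surely.

A step $k$ of type 3 in this stay has $\delta_{k-1}<\delta_{j-1}$, and thus
$$
\tfrac12\alpha^*\gamma_j\min\{k-j,j\}\le\alpha^*\sum_{i=j}^{k-1}\gamma_i<\sum_{i=j}^{k-1}\gamma_iA_i\le\gamma_j(1+\Sigma_j).
$$
For large $j$, the stay therefore has at most $2(1+\Sigma_j)/\alpha^*$ such steps. Now $1+\Sigma_j$ is the sum of $J_k+A_k$ over the stay. So the far steps of type 3 have density at most $4\varepsilon_R/\alpha^*$.

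Let $R\to\infty$ and then $u\to0$. The density of far steps tends to zero, which gives (12). ∎

## Appendix C. Proof of Theorem 6

Here we regard $\bar a$ as a function of $\beta$. Choose $\eta\in(0,r/6)$ with $(5+3p)\eta<1-r/2-rp$, and with $\eta<1-r$ if $r<1$.

*The model.* The states are a hub $o$, gates $g_i$ and traps $x_i$, for $i\ge1$. The run starts at $o$ with $\delta_0=1$. A rapidly increasing sequence $(n_i)$ will be chosen inductively. With $n=n_i$, put
$$v_i=n^{-1+r/2+5\eta},\qquad h_i=n^{-r/2+\eta},\qquad h_i'=n^{-r/2-4\eta}.$$
The unnormalised prior gives mass $1$ to $o$, and mass $v_i$ to each of $g_i$ and $x_i$. The proposal is
$$
q(o,o)=\tfrac12,\qquad q(g_i,x_i)=q(x_i,g_i)=q(x_i,x_i)=\tfrac14,\qquad q(g_i,o)=n^{-\eta},\qquad q(x_i,o)=n^{-r-3\eta},
$$
together with $q(o,y)=v_iq(y,o)$ for $y\in\{g_i,x_i\}$. The remaining mass is outside $\mathsf T$. Thus $\rho=1$ for all proposals within $\mathsf T$.

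The log-distance has the following distribution functions:

- at $o$, a normal distribution function $\Phi$ with $\Phi(0)=1/5$ and $\Phi'(0)>4/\gamma_1$;
- at every $x_i$, a fixed normal distribution function $\Psi$ with $\Psi(-1)=4/5$;
- at $g_i$, the function $\min\{(\beta-b_i+2h_i)_+,\,h_i'\}+(1-h_i')(1-e^{1-\beta})_+$.

Here $b_i$ is the solution of $\bar a=\alpha^*$ in the finite model $\mathcal M_i$. This model has the states $o$ and $g_j,x_j$ for $j<i$, and it rejects all other proposals.

To see that $b_i$ is well defined, choose $\beta^\dagger<-1$ at which $\Phi$ and $\Psi$ are at most $0.05$. Then $\bar a\le0.05$ below $\beta^\dagger$. On $[\beta^\dagger,\infty)$, both the supremum norm and the Lipschitz constant of $\bar a-\Phi/2$ are $O(\sum_jv_j)$. We take the $n_j$ large enough that, in each $\mathcal M_i$ and in the full model:

- $\bar a-\alpha^*$ has a single zero, which lies in $(-1/2,1/2)$;
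- the slope of $\bar a$ near this zero is at least $1/\gamma_1$;
- $\sup_{\beta\le-1}\bar a(\beta)<\alpha^*<\bar a(\infty)$.

We also require $h_i<1/6$.

The distances are unbounded and have uniformly bounded densities. Take $D=\{o\}$ and $w=s=q(\cdot,o)$. By the choice of $\eta$, $\sum_iv_in_i^{(r+3\eta)p}<\infty$ when $(n_i)$ grows rapidly. So Assumption 2 holds.

For large $\beta$, the acceptance probability is at least $1/5$ in every state, so $(\delta_k)$ is bounded by Lemma 8. The chain either visits $o$ infinitely often or ends in a single pair $\{g_i,x_i\}$. In both cases $\mathcal R$ occurs.

*Concentration in $\mathcal M_i$.* In this finite model $\inf s>0$, so $\beta_k\to b_i$ by Theorems 3 and 4. We claim that
$$y_k=k^{\kappa'}(\beta_k-b_i)\to0\quad\text{almost surely, for each }\kappa'\in(0,r/2).\tag{13}$$
Near $b_i$, the transition matrices $P_\beta$ are Lipschitz in $\beta$ and satisfy a common Doeblin condition. The Poisson equation $\psi_\beta-P_\beta\psi_\beta=a_\beta-\bar a(\beta)$ therefore has a bounded solution which is Lipschitz in $\beta$. Extend it to all $\beta$ as a bounded Lipschitz function. For large $k$,
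$$A_k-\bar a(\beta_{k-1})=d_k+\psi_{\beta_{k-1}}(\Theta_{k-1})-\psi_{\beta_k}(\Theta_k)+O(\gamma_k),$$
where the $d_k$ are bounded martingale differences. By Lemma 8(i) and summation by parts, $e_k=-k^{\kappa'}\{A_k-\bar a(\beta_{k-1})\}$ is negligible.

Write $y_k-y_{k-1}=\gamma_k(H_k+e_k)$; these increments tend to zero. For large $k$ with $y_{k-1}>0$,
$$H_k\le y_{k-1}\Big\{\frac{\kappa'}{(k-1)\gamma_k}-\frac1{\gamma_1}\Big\}\le-\frac{y_{k-1}}{2\gamma_1}.$$
The symmetric bound holds when $y_{k-1}<0$. Lemma 8(ii) gives (13).

By (5), the hub is visited with positive lower density in $\mathcal M_i$. We can therefore choose $n=n_i$ so large that, with probability at least $1-1/i$, the run in $\mathcal M_i$ has the following properties:

- $\beta_k\le1$ for all $k\ge\log n$;
- $|\beta_k-b_i|\le h_i$ for all $k\ge n^{1-\eta}$;
- the hub is visited at least $n^{1+\eta/2}$ times during $[n^{1-\eta},n^{1+\eta}]$.

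For $i\ge2$ we also require $v_i\le2^{-i}n_{i-1}^{-2}$. This completes the construction. Below, limits are taken as $i\to\infty$.

*Entering the trap.* The full run can be coupled with the run in $\mathcal M_i$ until it accepts a state outside $\mathcal M_i$. The probability that, by time $2n^{1+\eta}$, it jumps from $o$ to $x_i$ or to a state with index above $i$ is at most
$$2n^{1+\eta}(v_in^{-r-3\eta}+2n^{-2})\to0 .$$
The probability of moving from $o$ to $g_i$ in one step is always at most $v_i$. It is at most $v_in^{-\eta}h_i'=1/n$ if $\beta\le1$, with equality if $|\beta-b_i|\le h_i$. So, with probability tending to one, the run first leaves $\mathcal M_i$ by entering $g_i$, at a time in $[n^{1-\eta},n^{1+\eta}+1]$.

From $g_i$ it moves to $x_i$ with probability at least $1/5$ per step, and to $o$ with probability at most $n^{-\eta}$. Thus, with probability tending to one, it reaches $x_i$ within $\log n$ further steps. The time $\tau$ of arrival lies in $[n^{1-\eta},2n^{1+\eta}]$, and $\beta_\tau\le b_i+2h_i$.

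*Closing the gate.* While the chain is at $x_i$ and $\beta\ge-1$, the conditional mean of $A_k$ is at least $1/5$. Since $h_i/\gamma_\tau\to\infty$, inequality (4) shows that, with probability tending to one,
$$\beta_{\tau+m}\le b_i+3h_i-0.05\sum_{\tau<k\le\tau+m}\gamma_k$$
until the chain leaves $x_i$ or $\beta$ falls below $-1$.

For $m\ge m_1=\lceil h_in^{r+2\eta}\rceil$, the sum is at least $ch_in^\eta$. Then $\beta_{\tau+m}<b_i-2h_i$, and $g_i$ can no longer be accepted. For $m=m_2=\lceil n^{r+2\eta}\rceil$, the sum tends to infinity, so the bound is below $-1$. The probability of leaving $x_i$ before $\beta$ falls below $-1$ is therefore at most
$$m_1h_i'+m_2n^{-r-3\eta}+o(1)=O(n^{-\eta})+o(1).$$

We have shown that $\mathbb P(\beta_k<-1\text{ for some }k\ge n_i^{1-\eta})\to1$. Hence $\beta_k<-1$ infinitely often, almost surely, and $\liminf\bar a(\beta_k)<\alpha^*$. ∎
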